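# Manipulation Without Regret: Forcing Supra-Competitive Prices on No-Regret Algorithms in Duopolies with Close Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartline, Wang, and Zhang (2025) argue that audits of pricing algorithms should test calibrated regret rather than best-in-hindsight regret. They exhibit one market in which a mean-based learner is manipulated into supra-competitive prices, yet neither seller ends with best-in-hindsight regret. We determine how far such manipulation reaches.

Consider a duopoly with equal costs, a fine price grid, and goods so similar that a small undercut wins the whole market. Given the market, the horizon, and any sublinear bound on the rival's best-in-hindsight regret, we construct one pricing algorithm with two properties. Against all opponents, it has vanishing best-in-hindsight regret on every time interval. Against *every* rival that meets the bound, both sellers earn a constant share of the monopoly profit. As the required undercut shrinks, the manipulator's share tends to $3/e-1$, while correlated equilibrium profits tend to zero. This constant is optimal for manipulators with the interval guarantee, already against rivals with regret $O(\sqrt{T\log T})$. Against mean-based rivals, the optimal share is $1/e$.

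The analysis rests on two results for finite two-player games. We characterize the outcomes that one player can force on all no-regret algorithms. For nondegenerate games, we also find the exact payoff that she can guarantee while having no regret on any interval.

## 1 Introduction

A regulator who wants to prevent algorithmic collusion can require sellers to show that their algorithms optimize. Hartline, Long, and Zhang (2024) propose such a per se rule and measure optimization by calibrated (swap) regret. Many standard algorithms guarantee only the weaker property of vanishing best-in-hindsight (external) regret. A rule that excludes them needs a justification.

Hartline, Wang, and Zhang (2025) offer manipulation as that justification. In their definition, one seller manipulates another if both earn more than in any correlated equilibrium and both satisfy the regulator's test. Their Theorem 5.2 gives a manipulation that survives a best-in-hindsight test.

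That example leaves the regulator several ways out. The market is specially constructed, and the gain is about 2%. The victim must be mean-based, so another no-regret algorithm might be safe. The manipulator has linear regret at the end of her first stage, so an audit at another date would catch her. One might therefore hope to keep best-in-hindsight regret, and either certify worst-case guarantees, audit every time interval, or recommend a better algorithm to honest sellers.

We show that, in duopolies with close substitutes, these three remedies fail even when used together.

### 1.1 Our Contributions

Throughout, the manipulator knows the game and the horizon $T$. She has *no adaptive regret* if, against every opponent, her best-in-hindsight regret on every time interval is $o(T)$.

#### 1.1.1 Every No-Regret Algorithm Is Manipulable

We study duopolies with equal costs in which undercutting by $\zeta$ wins the whole market and the price grid has gaps at most $\zeta$. These include Bertrand competition and covered Hotelling markets with small transport cost.

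For small $\zeta$ and any regret bound $R=o(T)$, one algorithm with no adaptive regret manipulates all algorithms that meet the bound (Theorem 5.3). The victim may be Hedge, a bandit algorithm, a calibrated algorithm, or a defense designed with knowledge of the manipulator's code. Table 1 gives the limiting profits. Both positive entries come with matching upper bounds.

| Victim | Requirement on the manipulator | Manipulator's share of the monopoly profit |
|---|---|---|
| no calibrated regret | no calibrated regret | $0$ |
| best defense with regret $O(\sqrt{T\log T})$ | no adaptive regret | $3/e-1\approx0.104$ |
| any mean-based no-regret algorithm | no adaptive regret | $1/e\approx0.368$ |

*Table 1: Optimal manipulation as $\zeta\to0$.*

In our manipulation of arbitrary no-regret algorithms, the victim ends with vanishing calibrated regret, so he has nothing to correct. It is the manipulator who must be tested, and no best-in-hindsight test on time intervals detects her.

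#### 1.1.2 What Can Be Forced in a General Game

A best-in-hindsight guarantee does not make a learner follow a changing opponent. He may lag behind, as Hedge does. He may also follow closely, build up negative regret, and spend it on a price war.

Our manipulator prevents both responses. She keeps the learner almost indifferent among the actions she wants him to use. She then breaks the ties with small perturbations whose total weight grows geometrically from phase to phase.

This method reaches every outcome that can be forced at all. An outcome can be forced on all no-regret algorithms exactly when the learner's actions are undominated and can be ordered so that each is a best response in its own phase and in all earlier ones (Theorem 3.3). If the manipulator must also have no adaptive regret, her value in a nondegenerate game is the maximum over an explicit set of one-round outcomes (Theorem 4.1).

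#### 1.1.3 Mean-Based Algorithms Are the Most Manipulable

In the same duopolies, a short deterministic price cycle gives each seller almost $1/e$ of the monopoly profit against any mean-based learner (Theorem 6.1). As $\zeta\to0$, no opponent can take more from any no-regret algorithm. This is a sharp form of the example of Hartline, Wang, and Zhang, and it survives an audit of every interval.

### 1.2 Related Work

**High prices without regret.** Coarse correlated equilibria of pricing games can have high prices (Nadav and Piliouras, 2010; Nisan and Zerah, 2026; see Feldman, Lucier, and Nisan, 2016, for auctions). Maiti et al. (2026) show that this persists when one seller has no calibrated regret. Our construction uses the same equal-revenue distribution as theirs for that seller's price. Such equilibria are reached by *some pair* of algorithms (Brown, Schneider, and Vodrahalli, 2023). Maiti et al. ask whether a no-regret learner can sustain high prices against a given no-swap-regret learner. In our model, Theorem 5.3 gives a positive answer for the much larger class of no-external-regret learners.

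**Strategizing against learners.** Braverman et al. (2018) introduce mean-based learners and show how to exploit them. Deng, Schneider, and Sivan (2019) perturb one mixed action to obtain the Stackelberg payoff against any no-regret learner. Brown et al. (2023) simulate best-response queries against such a learner using exponentially many rounds. Lemma 3.4 builds on both ideas, but puts the exponential growth in the perturbations, so that every phase counts in the time average. We also use their device of falling back to a standard algorithm. Arunachaleswaran, Collina, and Schneider (2024) study the convex hull of the outcomes attainable against an algorithm. An audit examines a single run, so we cannot pass to the convex hull.

Arunachaleswaran, Collina, Kannan, Roth, and Ziani (2024) obtain high prices against any no-regret seller without constraining the optimizer's regret; see also Hartline (2026). Handina et al. (2026) show that a learner can outwait an optimizer who must keep a no-regret guarantee. Remark 4.2 describes the corresponding obstruction here.

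### 1.3 Limitations

Our results are asymptotic, and the horizons they need are very large. The manipulator must know a bound on the victim's regret, and her own regret vanishes more slowly than his. The pricing results concern two sellers with bounded product differentiation, which excludes logit demand. The defense in our upper bound is tailored to the manipulator. Finally, if the manipulator needs low regret only on initial intervals, we show that $3/e-1$ is attainable but not that it is optimal.

## 2 Preliminaries

A *learner* (he) and a *manipulator* (she) play a finite game for $T$ rounds. In round $t$ they simultaneously choose $a^t\in A$ and $b^t\in B$. He receives $u(a^t,b^t)\in[0,1]$ and she receives $v(a^t,b^t)\in[0,1]$. Payoffs extend linearly to mixed actions and to nonnegative measures. Let $k=\max\{|A|,|B|\}$.

Strategies may depend on $T$, on past actions, and on independent private randomness. The learner may use less feedback than this. The game is fixed as $T\to\infty$, and "w.h.p." means with probability $1-o(1)$.

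**Definition 2.1.** The learner's *regret* and *calibrated regret* on an interval $I$ of rounds are, respectively,
$$\max_{a'}\sum_{t\in I}\big(u(a',b^t)-u(a^t,b^t)\big)\qquad\text{and}\qquad\sum_a\max_{a'}\sum_{t\in I:\,a^t=a}\big(u(a',b^t)-u(a,b^t)\big).$$
An algorithm has *regret bound* $R=R(T)$ if, against every opponent, w.h.p. its regret on every initial interval $[1,t]$ is at most $R$. It is *no-regret* if it has a regret bound $o(T)$. It has *no adaptive regret* (cf. Hazan and Seshadhri, 2009) if such a bound holds on all intervals simultaneously. The definitions for the manipulator are symmetric.

Hedge has regret bound $O(\sqrt{T\log T})$ (Cesa-Bianchi and Lugosi, 2006). Restarted every $\lceil T^{2/3}\rceil$ rounds, it has no adaptive regret.

**Remark 2.2 (Fallback).** Any strategy can switch permanently to Hedge when its regret first exceeds a threshold $W$. The result has regret bound $W+O(\sqrt{T\log T})$. Likewise, switching to restarted Hedge when the regret on some interval exceeds $W=o(T)$ gives no adaptive regret. We analyze strategies without the fallback and show that w.h.p. the threshold is never crossed. Adding the fallback then leaves the play unchanged w.h.p.

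An *outcome* is a distribution $\varphi$ on $A\times B$, with expected payoffs $u(\varphi)$ and $v(\varphi)$. We write $\varphi(a)$ for the marginal probability of $a$, and $S(\varphi)$ for the set of $a$ with $\varphi(a)>0$. For $a\in S(\varphi)$, let $y_a$ be the conditional distribution of $b$ given $a$. The manipulator's regret at $\varphi$ is
$$r(\varphi)=\max_{b'}\sum_{a,b}\varphi(a,b)\big(v(a,b')-v(a,b)\big).$$
The function $r$ is convex and 1-Lipschitz in the $\ell_1$ norm, denoted $\|\cdot\|$. The empirical outcome on an interval $I$ is $\hat\varphi_I$, and $\hat\varphi=\hat\varphi_{[1,T]}$.

Proofs are collected in Appendix A.

## 3 A Framework of Manipulation

We first ask which outcomes can be imposed on a learner about whom nothing is known except that he is no-regret.

**Definition 3.1.** An outcome $\varphi$ is *forcible* if for every $\delta>0$ the manipulator has a strategy such that, against every no-regret algorithm, $\|\hat\varphi-\varphi\|\le\delta$ w.h.p.

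**Definition 3.2.** An action of the learner is *inducible* if it is the unique best response to some mixed action. An outcome $\varphi$ is

- *nested* if $S(\varphi)$ has an ordering $a_1,\dots,a_N$ in which $a_j$ is a best response to $y_{a_i}$ whenever $i\le j$;
- *flat* if every action in $S(\varphi)$ is a best response to $y_a$ for every $a\in S(\varphi)$.

Every Nash equilibrium is flat, and every flat outcome is nested. A flat outcome may be correlated. The correlation is worthless to the learner, but it can be valuable to the manipulator.

**Theorem 3.3.** *In every finite two-player game, an outcome $\varphi$ is forcible if and only if it is nested and every action in $S(\varphi)$ is inducible. In that case it can be forced without observing the learner's actions.*

Sufficiency comes from the next lemma. For each inducible action $a$, fix a mixed action $w_a$ to which $a$ is the unique best response. Let $\kappa\in(0,1]$ satisfy $u(a,w_a)\ge u(a',w_a)+\kappa$ for all such $a$ and all $a'\ne a$. Put $\xi=2k^2\sqrt{T\ln T}$.

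**Lemma 3.4 (Steering).** *Let $R\ge0$, $\delta\in(0,1)$, and $C=2/(\kappa\delta)$. Divide the rounds into consecutive phases of lengths $T_1,\dots,T_N$. Give phase $j$ an inducible target $a_j$ and a mixed action $y_j$, such that $a_j$ is a best response to $y_i$ for all $i\le j$. Suppose that*
$$\eta_j:=\frac{(R+\xi)\,C^j}{T_j}\le\delta\qquad\text{for all }j.$$
*In phase $j$, let the manipulator draw her actions independently from $(1-\eta_j)y_j+\eta_jw_{a_j}$. Then against every algorithm with regret bound $R$, w.h.p. the empirical outcome of every phase $j$ is within $5\delta$ of $a_j\otimes y_j$.*

For necessity, we construct a learner who nearly best responds in each round but favors actions with a good past record. Against him, play either is approximately nested or gives him substantially negative regret. A forcible outcome cannot give negative regret, because it must also be reachable against Hedge.

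## 4 The Value of Manipulation Without Regret

We now require the manipulator to pass a best-in-hindsight audit on every interval. Define
$$V=\max\{v(\varphi):\ \varphi\text{ is flat and }r(\varphi)\le0\}.$$
The feasible set is compact and contains the Nash equilibria.

Call a game *nondegenerate* if every action of the learner that is a best response to some mixed action is inducible. This is the learner's half of Assumption 1 of Brown et al. (2023).

**Theorem 4.1.** *Fix a finite two-player game.*

1. *Let $\varphi$ be flat, with $r(\varphi)\le0$ and every action in $S(\varphi)$ inducible. For every $R=o(T)$, the manipulator has an algorithm with no adaptive regret such that, against every algorithm with regret bound $R$, w.h.p.*
$$\max_I\ |I|\cdot\|\hat\varphi_I-\varphi\|=o(T).$$
*In particular, the learner has calibrated regret $o(T)$ on every interval.*
2. *For every manipulator with no adaptive regret and every $\delta>0$, some learner with regret bound $O(\sqrt{T\log T})$ holds her average payoff to at most $V+\delta$ w.h.p. The implied constant depends only on $k$.*

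*Hence, in a nondegenerate game and for any $R=o(T)$ at least as large as the bound in part 2, $V$ is exactly the average payoff that she can guarantee against all algorithms with regret bound $R$.*

Flatness lets the manipulator repeat her phases in many short cycles, which gives part 1. For part 2, the learner waits until she concedes him some negative regret. Until then, play consists of a few approximately flat stretches. Afterwards he spends that surplus to hold her to Nash payoffs.

**Remark 4.2.** The manipulator in part 1 must depend on $R$. Fix any manipulator with no adaptive regret. A learner can run the strategy of Lemma A.3 from the first round, with its accuracy parameter tending to zero slowly. With a fallback, he is no-regret and holds her to her best Nash payoff.

If the manipulator needs low regret only on initial intervals, she can have a polynomial rate.

**Proposition 4.3.** *Let $\varphi$ be as in Theorem 4.1(1), with $r(\varphi)<0$. For all $\beta,\delta>0$ there are $c>0$ and a manipulator with regret bound $O(T^{1-c})$ such that, against every algorithm with regret bound $T^{1-\beta}$, $\|\hat\varphi-\varphi\|\le\delta$ w.h.p.*

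## 5 Every No-Regret Pricing Algorithm Is Manipulable

We apply these results to price competition. The sellers have equal costs. Prices are measured as markups, with the highest markup normalized to 1.

**Definition 5.1.** A *$\zeta$-close duopoly* has a finite price set $\mathcal P\subset[0,1]$ that contains $0$ and $1$ and has consecutive gaps at most $\zeta$. Seller $i$ earns $p_i\,x_i(p_1,p_2)$. The demands are nonnegative and satisfy $x_1+x_2\le1$, and $x_i=1$ whenever $p_i\le p_{-i}-\zeta$.

The monopoly profit lies between $1-2\zeta$ and $1$. The definition covers Bertrand competition for one unit with any tie-breaking rule. It also covers unit-demand buyers with any distribution of values, provided that each buyer's two values are at least 1 and differ by less than $\zeta$.

Competition in these markets leaves almost no profit, as is known for homogeneous goods (Jann and Schottmüller, 2015; Maiti et al., 2026).

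**Proposition 5.2.** *In every correlated equilibrium of a $\zeta$-close duopoly, the total profit is at most $6\sqrt\zeta$.*

Let $m^*=3/e-1$.

**Theorem 5.3.** *For every $\delta>0$ there is $\zeta_0>0$ such that the following hold in every $\zeta$-close duopoly with $\zeta\le\zeta_0$.*

1. *For every $R=o(T)$ there is a pricing algorithm with no adaptive regret that, against every algorithm with regret bound $R$, w.h.p. earns at least $(m^*-\delta)T$. Its rival earns at least $(2m^*/e-\delta)T$ and has calibrated regret $o(T)$ on every interval.*
2. *If $R\le T^{1-\beta}$ with $\beta>0$, the same profits are also obtained by an algorithm with regret bound $O(T^{1-c})$, where $c>0$ depends on $\beta$, $\delta$, and the market.*
3. *Every algorithm with no adaptive regret earns at most $(m^*+\delta)T$ w.h.p. against some algorithm with regret bound $O(\sqrt{T\log T})$.*

By Proposition 5.2, for small $\delta$ and $\zeta$ part 1 is a manipulation in the sense of Hartline, Wang, and Zhang (2025). The theorem follows directly from Theorem 4.1, Proposition 4.3, and the next lemma.

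**Lemma 5.4.**

1. *For every $\delta>0$ and all sufficiently small $\zeta$, every $\zeta$-close duopoly has a flat outcome $\varphi$ in which every action in $S(\varphi)$ is inducible, $r(\varphi)<0$, $v(\varphi)\ge m^*-\delta$, and $u(\varphi)\ge2m^*/e-\delta$.*
2. *If $\zeta\le1/100$, then $V\le m^*+70\zeta$.*

The constant is easiest to see in the limit $\zeta\to0$. Suppose the manipulator's price exceeds each $x\in[F,1)$ with probability $F/x$. The learner then earns $F$ at every price in that range. If he posts $X$, she earns $F\ln(X/F)$.

She steers him so that $X$ has a distribution of the same form, with floor $m$. No fixed price then earns her more than $m$. Flatness requires $F\le m$, and her best choice is $F=\min\{m,X/e\}$. Her average profit is $3m/e-m^2$, which is at least $m$ exactly when $m\le3/e-1$.

## 6 Mean-Based Algorithms Are the Most Manipulable

Following Braverman et al. (2018), a learner is *$\gamma$-mean-based* if he posts a price with probability at most $\gamma$ whenever its cumulative payoff trails that of another price by more than $\gamma T$.

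**Theorem 6.1.** *For every $\delta>0$ there is $\zeta_0>0$ such that the following hold in every $\zeta$-close duopoly with $\zeta\le\zeta_0$.*

1. *For every $\gamma=o(1)$ there is an algorithm with no adaptive regret such that, against every $\gamma$-mean-based learner, w.h.p. both sellers earn at least $(1/e-\delta)T$ and both have regret $o(T)$ on every interval.*
2. *Against any no-regret algorithm, every opponent w.h.p. earns at most $(1/e+3\zeta)T+o(T)$.*

The manipulator repeatedly jumps to a high price and walks down, as in an Edgeworth cycle (Maskin and Tirole, 1988). The learner collects his profit while she is at the top. During the descent he stays one step above her, and she serves the whole market.

## 7 Conclusion

In duopolies with close substitutes and a known horizon, one seller can impose supra-competitive prices on any rival with a known sublinear regret bound. She can do so while passing a best-in-hindsight audit on every interval. A well-chosen rival algorithm lowers her limiting share from $1/e$ to $3/e-1$, but no further. This supports testing each seller for a stronger property, such as calibrated regret.

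Two questions remain open. The first is the exact value when the manipulator needs low regret only on initial intervals. The second is whether she can sustain high prices against all no-regret algorithms without knowing the horizon, since our perturbations must keep growing.

## References

- E. R. Arunachaleswaran, N. Collina, S. Kannan, A. Roth, and J. Ziani. Algorithmic collusion without threats. arXiv:2409.03956, 2024.
- E. R. Arunachaleswaran, N. Collina, and J. Schneider. Pareto-optimal algorithms for learning in games. arXiv:2402.09549, 2024.
- M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. Selling to a no-regret buyer. *EC*, 2018.
- W. Brown, J. Schneider, and K. Vodrahalli. Is learning in games good for the learners? arXiv:2305.19496, 2023.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Y. Deng, J. Schneider, and B. Sivan. Strategizing against no-regret learners. *NeurIPS*, 2019.
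- M. Feldman, B. Lucier, and N. Nisan. Correlated and coarse equilibria of single-item auctions. *WINE*, 2016.
- E. Gofer and Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 2016.
- T. Handina, T. Li, K. Panaganti, E. Mazumdar, and A. Wierman. Leveraging machine-learned advice in strategic interactions with no-regret learners. arXiv:2606.10261, 2026.
- J. D. Hartline. Clarification of "Algorithmic collusion without threats." arXiv:2602.22232, 2026.
- J. D. Hartline, S. Long, and C. Zhang. Regulation of algorithmic collusion. *Symposium on Computer Science and Law*, 2024.
- J. D. Hartline, C. Wang, and C. Zhang. Regulation of algorithmic collusion, refined: Testing pessimistic calibrated regret. arXiv:2501.09740, 2025.
- E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.
- O. Jann and C. Schottmüller. Correlated equilibria in homogeneous good Bertrand competition. *Journal of Mathematical Economics*, 2015.
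- S. M. Kakade and D. P. Foster. Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences*, 2008.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
- A. Maiti, J. Liu, K. Jamieson, and L. J. Ratliff. Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620, 2026.
- E. Maskin and J. Tirole. A theory of dynamic oligopoly, II. *Econometrica*, 1988.
- U. Nadav and G. Piliouras. No regret learning in oligopolies: Cournot vs. Bertrand. *SAGT*, 2010.
- N. Nisan and E. Zerah. Domination-avoiding learning agents cannot collude. arXiv:2606.01275, 2026.

## Appendix A: Omitted Proofs

Let $z^t$ be the conditional distribution of $b^t$ given the actions before round $t$. Given those actions, $a^t$ and $b^t$ are independent.

**Lemma A.1.** *With probability at least $1-2k^2/T$, every interval $I$ satisfies*
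$$\sum_{a,b}\Big|\sum_{t\in I}\mathbf 1\{a^t=a\}\big(\mathbf 1\{b^t=b\}-z^t(b)\big)\Big|\le\xi.$$
*The same holds with the players exchanged.*

*Proof.* For fixed $(a,b)$, the sums over $[1,t]$ form a martingale. Given the past and $a^t$, each increment lies in an interval of length 1. By the Azuma–Hoeffding inequality, each sum exceeds $\sqrt{T\ln T}$ in absolute value with probability at most $2/T^2$. Take a union bound, and write $I$ as a difference of two initial intervals. ∎

We work on these events from now on. In a sum over an interval of a function of $(a^t,b^t)$ with values in $[-1,1]$, replacing $b^t$ by $z^t$ changes the sum by at most $\xi$.

### A.1 Proof of Lemma 3.4

Let $D_j$ count the rounds of phase $j$ in which $a^t\ne a_j$. Compare the learner's payoff against $z^t$ with that of the fixed action $a_j$. In a phase $i<j$ he gains at most $\eta_i$ per round, because $a_j$ is a best response to $y_i$. In phase $j$ he loses at least $\kappa\eta_j$ whenever $a^t\neq a_j$. His regret bound at the end of phase $j$ therefore gives
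$$\kappa\eta_jD_j\le R+\xi+\sum_{i<j}\eta_iT_i=(R+\xi)\sum_{i=0}^{j-1}C^i\le2(R+\xi)C^{j-1}.$$
Thus $D_j\le2T_j/(\kappa C)=\delta T_j$.

The distance of the phase's empirical outcome from $a_j\otimes y_j$ has three sources. These $D_j$ rounds contribute at most $2\delta$, the perturbation at most $2\eta_j\le2\delta$, and sampling at most $\xi/T_j\le\delta$. ∎

### A.2 Proof of Theorem 3.3

Fix a manipulator, so that $z^t$ is a known function of the history. Define
$$\ell^t(a)=\max_{a'}u(a',z^t)-u(a,z^t),\qquad L^t(a)=\sum_{s\le t}\ell^s(a).$$
For $\theta\in(0,1)$, the *$\theta$-cautious learner* plays
$$a^t\in\arg\min_a\big\{\ell^t(a)+\theta L^t(a)/T\big\}.$$
His *surplus* is $G^t=\min_aL^t(a)-\sum_{s\le t}\ell^s(a^s)$, and his regret on $[1,t]$ is within $\xi$ of $-G^t$. Call $a$ *live* at time $t$ if $L^t(a)\le\sqrt\theta\,T$. The set of live actions only shrinks.

**Lemma A.2.** *The cautious learner satisfies $0\le G^t-G^{t-1}\le1$. If $G^\tau\le2\theta^2T$, then $a^t$ is live in all but at most $5\sqrt\theta\,T$ of the rounds $t\le\tau$.*

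*Proof.* The first claim is a be-the-leader argument (Kalai and Vempala, 2005). Let $\hat a$ minimize $L^t$. Comparing $a^t$ with $\hat a$ gives
$$\ell^t(a^t)\le\ell^t(\hat a)\le\min_aL^t(a)-\min_aL^{t-1}(a)\le1.$$

Comparing $a^t$ with a best response to $z^t$ gives $\ell^t(a^t)\le\theta$. So a minimizer $a^*$ of $L^\tau$ has $L^\tau(a^*)\le G^\tau+\theta T$. Now compare $a^t$ with $a^*$ and sum over $t\le\tau$:
$$\frac\theta T\sum_{t\le\tau}L^t(a^t)\le G^\tau+\theta L^\tau(a^*)\le5\theta^2T.$$
Hence $L^t(a^t)>\sqrt\theta\,T$ in at most $5\sqrt\theta\,T$ rounds. ∎

**Sufficiency.** Apply Lemma 3.4 with one phase for each action of $S(\varphi)$, in the nested order. Take $y_j=y_{a_j}$, $T_j=\varphi(a_j)T+O(1)$, and $R=\varepsilon T$. The condition on $\eta_j$ holds for a small constant $\varepsilon$ and all large $T$. Every no-regret algorithm eventually meets this bound, so $\|\hat\varphi-\varphi\|\le6\delta$ w.h.p. Since $\delta$ is arbitrary, $\varphi$ is forcible.

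**Necessity.** Let $\varphi$ be forcible.

*Step 1: inducibility.* Suppose $a$ is not inducible. By the minimax theorem, some mixture of the other actions does at least as well as $a$ against every $b$. Hedge on $A\setminus\{a\}$ is then no-regret and never plays $a$. Hence $a\notin S(\varphi)$.

*Step 2: the learner's regret at $\varphi$ is nonnegative.* We use the known fact that Hedge cannot have substantially negative regret (Gofer and Mansour, 2016). Let $U^t(a)=\sum_{s\le t}u(a,b^s)$. Hedge plays $\pi^t\propto e^{\lambda U^{t-1}}$, and Jensen's inequality gives
$$\lambda\,u(\pi^t,b^t)\le\ln\sum_ae^{\lambda U^t(a)}-\ln\sum_ae^{\lambda U^{t-1}(a)}.$$
Summing yields $\sum_tu(\pi^t,b^t)\le\max_aU^T(a)$, so his realized regret is at least $-\xi$. Since $\varphi$ can be approached against Hedge,
$$\max_{a'}\sum_{a,b}\varphi(a,b)\big(u(a',b)-u(a,b)\big)\ge0.\tag{1}$$

*Step 3: nestedness.* Fix $\theta$ and a manipulator that forces $\varphi$ to accuracy $\theta^2$. Against her, the $\theta$-cautious learner has regret at most $\xi$ at all times. With a fallback he is a no-regret algorithm, so $\|\hat\varphi-\varphi\|\le\theta^2$ w.h.p. By (1), $G^T\le\theta^2T+\xi\le2\theta^2T$ for large $T$.

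Let $\tau_a$ be the last time at which $a$ is live. If $\tau_a\le\tau_{a'}$, Lemma A.2 gives
$$\sum_{t:\,a^t=a}\ell^t(a')\le L^{\tau_{a'}}(a')+5\sqrt\theta\,T\le6\sqrt\theta\,T.$$
Order $S(\varphi)$ by $\tau_a$. Whenever $a'$ equals or follows $a$, every $a''\in A$ then satisfies
$$\varphi(a)\big(u(a'',y_a)-u(a',y_a)\big)\le6\sqrt\theta+2\theta^2.$$
Such an ordering exists for every $\theta$. One ordering recurs along a sequence $\theta\to0$, and it shows that $\varphi$ is nested. ∎

### A.3 Proofs of Theorem 4.1(1) and Proposition 4.3

Let $S=S(\varphi)$. A *cycle* is an interval divided into one phase for each $a\in S$. That phase has target $a$, mixed action $y_a$, and a fraction $\varphi(a)$ of the rounds, up to rounding. Because $\varphi$ is flat, any sequence of cycles meets the best-response condition of Lemma 3.4. With $K$ cycles and accuracy $\lambda$, so that $C=2/(\kappa\lambda)$, the other condition follows from
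$$(R+\xi)\,C^{K|S|}\le\lambda\min_jT_j.\tag{2}$$
In both applications below the cycles are long enough that rounding costs at most $\lambda$. So w.h.p. every cycle has empirical outcome within $6\lambda$ of $\varphi$.

*Theorem 4.1(1).* Use $K$ cycles of equal length, up to rounding, and $\lambda=1/K$. For each fixed $K$, condition (2) holds for all large $T$. It therefore holds for some $K=K(T)\le T^{1/3}$ tending to infinity.

Any interval consists of whole cycles and at most $2T/K+2$ other rounds. Hence $|I|\cdot\|\hat\varphi_I-\varphi\|\le11T/K$. As $r(\varphi)\le0$, the manipulator's regret on every interval is at most $11T/K$. Add the fallback at this threshold. The learner's calibrated regret is zero at $\varphi$, so it obeys the same bound. ∎

*Proposition 4.3.* Fix $\lambda>0$ with $9\lambda<\min\{\delta,-r(\varphi)\}$. Let $K=\lfloor c'\ln T\rfloor$, and let cycle $i$ end at $t_i=\lfloor T(1+\lambda)^{i-K}\rfloor$. Every phase has length $T^{1-O(c')}$, and $C^{K|S|}=T^{O(c')}$. So (2) holds if $c'>0$ is small enough.

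For $t\ge t_1$, the interval $[1,t]$ consists of whole cycles and at most $\lambda t+2$ other rounds. Its empirical outcome is within $9\lambda$ of $\varphi$, so the manipulator's regret on it is negative. For $t<t_1$, her regret is at most $t_1=T^{1-\Omega(1)}$. Add the fallback at threshold $t_1$. ∎

### A.4 Proof of Theorem 4.1(2)

Let $V_0\le V$ be the manipulator's best Nash payoff. The next lemma uses the deterministic forecasting method of Kakade and Foster (2008).

**Lemma A.3.** *For every $\varepsilon>0$, the learner has a strategy with the following property. Started after any stopping time $\tau$ against a manipulator with no adaptive regret, w.h.p. it has regret at most $\varepsilon T$ on every interval $(\tau,t]$, and her total payoff on $(\tau,T]$ is at most $V_0(T-\tau)+\varepsilon T$.*

*Proof.* By compactness, choose $\alpha\in(0,\varepsilon/10]$ so that every $4\alpha$-Nash equilibrium pays her at most $V_0+\varepsilon/2-4\alpha$. Let $\pi(f)$ be an $\alpha$-best response to $f\in\Delta(B)$ that is continuous in $f$, such as a logit response. Choose a continuous partition of unity $\omega_1,\dots,\omega_M$ on $\Delta(B)$ and points $f_i$ such that $\omega_i(f)>0$ implies $\|f-f_i\|\le\alpha$ and $\|\pi(f)-\pi(f_i)\|\le\alpha$.

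Divide the rounds after $\tau$ into blocks of length $\lceil T/n\rceil$, where $n$ is a large constant. In block $j$, the learner forms a forecast $f^j$ and plays independently from $\pi(f^j)$. Let $\bar y^j$ be her empirical distribution in that block, and put
$$E_i^j=\sum_{j'\le j}\omega_i(f^{j'})(\bar y^{j'}-f^{j'}).$$
By Brouwer's theorem, he can take $f^j$ to be a fixed point of the map that sends $f$ to the Euclidean projection of $f+\sum_i\omega_i(f)E_i^{j-1}$ onto $\Delta(B)$. Then
$$\Big\langle\sum_i\omega_i(f^j)E_i^{j-1},\,y-f^j\Big\rangle\le0\qquad\text{for all }y\in\Delta(B).$$
Thus $\sum_i\|E_i^j\|_2^2$ grows by at most 2 per block, and $\|E_i^j\|\le\sqrt{2kn}$.

By Lemma A.1, each complete block $j$ has empirical outcome within $o(1)$ of $\pi(f^j)\otimes\bar y^j$. Fix a number $J$ of complete blocks. Let $W_i=\sum_{j\le J}\omega_i(f^j)$, and let $\psi_i$ be the average of the block outcomes with weights $\omega_i(f^j)$. The block outcomes sum to $\sum_iW_i\psi_i$.

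Suppose $W_i\ge\sqrt{2kn}/\alpha$. Then $\psi_i$ is within $3\alpha+o(1)$ of $\pi(f_i)\otimes f_i$. Also $r(\psi_i)\le o(1)$, because $r$ is convex and she has regret $o(T)$ on each block. So $(\pi(f_i),f_i)$ is a $4\alpha$-Nash equilibrium. Consequently $v(\psi_i)\le V_0+\varepsilon/2$, and the learner's regret at $\psi_i$ is at most $5\alpha\le\varepsilon/2$.

The remaining indices and one incomplete block account for at most $(M\sqrt{2kn}/\alpha+1)\lceil T/n\rceil$ rounds. For large $n$ this is at most $\varepsilon T/2$, which proves both claims. ∎

*Proof of the theorem.* Call an outcome $\psi$ *$\varepsilon$-feasible* if $r(\psi)\le\varepsilon$ and some set $\Lambda\subseteq A$ satisfies $\sum_{a\notin\Lambda}\psi(a)\le\varepsilon$ and
$$\sum_b\psi(a,b)\big(u(a'',b)-u(a',b)\big)\le\varepsilon\qquad\text{for all }a,a''\in A,\ a'\in\Lambda.$$
As $\varepsilon\to0$, every limit point of such outcomes is flat and has $r\le0$. So we can fix $\varepsilon>0$ such that every $\varepsilon$-feasible outcome has $v(\psi)\le V+\delta/4$. Choose $\theta\in(0,1)$ with $5\theta^{1/4}\le\varepsilon$ and $(k+1)\theta^{1/4}\le\delta/4$.

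The learner is $\theta$-cautious until the first time $\tau$ with $G^\tau\ge\theta^2T$. Set $\tau=T$ if there is no such time. In both cases $G^\tau\le2\theta^2T$ for large $T$.

Split $[1,\tau]$ into at most $k+1$ intervals on which the live set is constant. Those shorter than $\theta^{1/4}T$ contain at most $\delta T/4$ rounds in total. Consider one of the others, $I$, with live set $\Lambda$.

- By Lemma A.2, the learner plays outside $\Lambda$ in at most a fraction $5\theta^{1/4}$ of $I$.
- For $a'\in\Lambda$, we have $\sum_{t\in I}\ell^t(a')\le\sqrt\theta\,T\le\theta^{1/4}|I|$. So the displayed sum, for $\psi=\hat\varphi_I$, is at most $\theta^{1/4}+o(1)$.
- The manipulator has no adaptive regret, so $r(\hat\varphi_I)\le o(1)$.

Hence $\hat\varphi_I$ is $\varepsilon$-feasible. She therefore earns at most $V\tau+\delta T/2$ on $[1,\tau]$.

If $\tau<T$, the learner continues with Lemma A.3, using accuracy $\min\{\theta^2,\delta/2\}$. Her total payoff is then at most $(V+\delta)T$. His regret is at most $\xi$ up to time $\tau$, and at most $(\xi-\theta^2T)+\theta^2T=\xi$ afterwards. Add the fallback at threshold $\xi$. ∎

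### A.5 Proof of Proposition 5.2

We record two facts about $\zeta$-close duopolies.

**(F1)** At prices $p$ and $q$, the total profit is at most $\min\{p,q\}+\zeta$. Indeed, either the prices differ by less than $\zeta$ or the lower one takes the market.

**(F2)** If no fixed price earns more than $F$ against a random price $Q$, then $x\Pr[Q\ge x]\le F+2\zeta$ for all $x\in[0,1]$. For $x\ge2\zeta$, post a grid price in $[x-2\zeta,x-\zeta]$. For smaller $x$ the claim is trivial.

Fix a correlated equilibrium, and let $Y$ be the lower of the two prices. For $x\in(0,1)$, let $x'$ be the largest grid price at most $x-2\zeta$, or $0$ if there is none. It earns at least $x-3\zeta$ against any price above $x-\zeta$. For each seller, consider the unilateral deviation that replaces every price above $x$ by $x'$.

If $Y>x$, the two gains sum to at least $2x-Y-7\zeta$, by (F1). Suppose instead that the prices satisfy $p>x\ge q$. If $p\ge q+\zeta$, the deviator was earning nothing. Otherwise $p<x+\zeta$ and $q>x-\zeta$, so the deviation loses at most $4\zeta$. The equilibrium conditions therefore give
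$$\mathbb E\big[(2x-Y)\mathbf 1\{Y>x\}\big]\le7\zeta.$$

Let $H(x)=7\zeta+\mathbb E(Y-x)^+$. The last inequality says that $-xH'(x)\le H(x)$ almost everywhere. So $xH(x)$ is nondecreasing and is at most $H(1)=7\zeta$. The total profit is at most $\mathbb EY+\zeta\le x+7\zeta/x$. Take $x=\sqrt{7\zeta}$; if this is at least 1, the claim is trivial. ∎

### A.6 Proof of Lemma 5.4

Define
$$\Gamma(F,x)=\int_0^x\min\{1,F/z\}\,dz,\qquad g_m(x)=\max_{0\le F\le m}\big(\Gamma(F,x)-F\big).$$
The maximand equals $F\ln(x/F)$ for $F\le x$ and is negative for $F>x$. The maximum is attained at $F=\min\{m,x/e\}$, so $g_m(x)=\int_0^x\min\{1/e,m/z\}\,dz$. Put
$$J(m)=\int_0^1\min\{1/e,m/z\}\,\min\{1,m/z\}\,dz.$$
For $m\le1/e$, splitting the integral at $m$ and $em$ gives $J(m)=3m/e-m^2$. For $m>1/e$, splitting it at $1/e$ gives $J(m)\le(1/e+m)/e\le2m/e$.

**The ladder.** Fix $h\in(0,1/2)$. Let $\sigma$ be small in terms of $h$, and let $\zeta\le\sigma/20$. Constants in $O(\sigma)$ depend only on $h$. Choose grid prices $q_1<\dots<q_N$ with $|q_1-h|\le\sigma$, consecutive gaps in $[\sigma/2,\sigma]$, and $1-2\sigma\le q_N\le1-\sigma/2$. Define the *zones*
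$$Z_1=\mathcal P\cap[0,q_1+\zeta),\qquad Z_i=\mathcal P\cap[q_{i-1}+\zeta,\,q_i+\zeta)\quad(i\ge2).$$
A price $p\in Z_i$ earns $0$ against $q_j$ for $j<i$, and earns $p$ against $q_j$ for $j>i$. Prices above $Z_N$ earn nothing against the ladder. For a measure $\nu$ on the ladder, write $\nu_{\ge i}=\sum_{j\ge i}\nu_j$. Since $Z_i$ contains a price in $[q_i-2\zeta,q_i-\zeta]$,
$$(q_i-2\zeta)\,\nu_{\ge i}\le\max_{p\in Z_i}u(p,\nu)\le(q_i+\zeta)\,\nu_{\ge i}.\tag{3}$$

**Lemma A.4.** *There is a measure $\nu$ with all $\nu_i>0$ and $\max_{p\in Z_i}u(p,\nu)=1$ for every $i$. Let $A_i\subseteq Z_i$ be the set of maximizers, and let $a_i$ be its largest element. Then:*

1. *$\nu_{\ge i}=1/q_i+O(\sigma)$, and $\sum_{j=l}^{i-1}q_j\nu_j=\ln(q_i/q_l)+O(\sigma)$ for $l\le i$.*
2. *$u(p,q_i)>0$ for every $p\in A_i$.*
3. *$a_i$ is inducible.*

*Proof.* Choose $\nu_N,\dots,\nu_1$ in this order. The maximum over $Z_i$ depends only on $\nu_i,\dots,\nu_N$, and it is continuous and unbounded in $\nu_i$. At $\nu_i=0$ it is zero if $i=N$. Otherwise, by (3), it is at most $(q_i+\zeta)/(q_{i+1}-2\zeta)<1$. So some $\nu_i>0$ makes it equal to 1. The same bound proves claim 2.

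The first estimate in claim 1 follows from (3). The second follows from the first and summation by parts,
$$\sum_{j=l}^{i-1}q_j\nu_j=q_l\nu_{\ge l}-q_i\nu_{\ge i}+\sum_{j=l+1}^i(q_j-q_{j-1})\,\nu_{\ge j},$$
since the last sum is within $O(\sigma)$ of a Riemann sum for $\int_{q_l}^{q_i}dz/z$.

For claim 3, take a grid price $q'\in[q_i+2\zeta,q_i+3\zeta]$. Put mass $\nu_i$ on $q_i$ and mass $\nu_{\ge i+1}$ on $q'$. Prices in $Z_i$ earn the same as against $\nu$. Lower prices earn at most $(q_{i-1}+\zeta)\nu_{\ge i}<1$. Higher prices earn at most $(q_i+4\zeta)\nu_{\ge i+1}<1$. So the best responses are exactly $A_i$. A small extra mass $\varepsilon$ on $q'$ adds $\varepsilon p$ to the payoff of each $p\in A_i$, which makes $a_i$ the unique best response. Now normalize the measure. ∎

**Part 1.** Fix $m\in(0,m^*)$ and build the ladder with $h=m/e$. Let $y^l$ be the restriction of $\nu$ to indices at least $l$, divided by $\nu_{\ge l}$. No price earns more than $1/\nu_{\ge l}$ against $y^l$, and every $a_i$ with $i\ge l$ earns exactly that. For $i\ge l$, Lemma A.4 gives
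$$u(a_i,y^l)=q_l+O(\sigma),\qquad v(a_i,y^l)\ge\frac1{\nu_{\ge l}}\sum_{j=l}^{i-1}q_j\nu_j\ge q_l\ln(q_i/q_l)-O(\sigma).$$

Let $\iota(x)$ be the index of the ladder price nearest to $x$, with ties broken downward. Draw $X\in[m,1]$ with $\Pr[X\ge x]=m/x$. Set $i=\iota(X)$ and $l=\iota(\min\{m,X/e\})$. Let $\varphi$ be the outcome in which the learner posts $a_i$ and the manipulator draws from $y^l$.

Every $l$ that occurs is at most $\iota(m)$, and every $i$ that occurs is at least $\iota(m)$. So every action in $S(\varphi)$ is a best response to every $y^l$ that occurs, and hence to their mixtures. Thus $\varphi$ is flat, and its actions are inducible by Lemma A.4. Its payoffs satisfy
$$u(\varphi)=\mathbb E\min\{m,X/e\}+O(\sigma)=2m/e+O(\sigma),$$
$$v(\varphi)\ge\mathbb E\,g_m(X)-O(\sigma)=J(m)-O(\sigma).$$

A fixed price $q$ of the manipulator sells only if $a_i>q-\zeta$, which implies $X\ge q-3\sigma$. It therefore earns at most $m+3\sigma$. Since $J(m)-m=m(m^*-m)>0$, we have $r(\varphi)<0$ for small $\sigma$. Take $m$ close to $m^*$, and then take $\sigma$ small.

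**Part 2.** Let $\varphi$ be flat with $r(\varphi)\le0$. Let $P$ and $Q$ be the prices of the learner and the manipulator, and put $m=v(\varphi)+4\zeta$. By (F2),
$$x\Pr[P\ge x]\le m-2\zeta\qquad\text{for all }x\in[0,1].$$
In particular, the least price $p_0\in S(\varphi)$ is at most $m-2\zeta$.

For $p\in S(\varphi)$, let $F_p=u(p,y_p)$. By flatness, $F_p$ is the best-response payoff against $y_p$, and $F_p=u(p_0,y_p)\le m-2\zeta$. By (F1) and (F2), the manipulator's profit given $P=p$ is at most
$$\mathbb E[\min\{p,Q\}\mid P=p]+\zeta-F_p\le\Gamma(F_p+2\zeta,p)-F_p+\zeta\le g_m(p)+3\zeta.$$
Averaging over $P$, and using $\Pr[P>z]\le\min\{1,m/z\}$, gives $m-7\zeta\le J(m)$.

If $m>1/e$, this implies $m(1-2/e)\le7\zeta$, which is false for $\zeta\le1/100$. So $m\le1/e$ and $m(m-m^*)\le7\zeta$. Since $m^*>1/10$, we conclude that $v(\varphi)\le m\le m^*+70\zeta$. ∎

### A.7 Proof of Theorem 6.1

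**Part 1.** Build the ladder with $h$ slightly below $1/e$. By Lemma A.4(2) and backward induction, there is a measure $\mu$ on the ladder such that
$$\max_{p\in A_i}u(p,\mu)\ge1+\max_{p\in A_{i+1}}u(p,\mu)\qquad\text{for all }i<N.$$
Increasing $\gamma$ only enlarges the class of learners, so assume $\gamma\ge T^{-1/2}$. Put $\eta=\gamma^{1/3}$ and $n=\eta T$.

The manipulator first posts each $q_j$ for $\eta n\mu_j$ rounds. She then repeats the following cycle: in steps $j=N,N-1,\dots,1$, she posts $q_j$ for $n\nu_j$ rounds. She rounds so that cumulative counts stay within 1 of these values.

*The learner's prices.* Consider the time after $c$ complete cycles and $sn$ rounds of step $j$, where $\sqrt\eta\le s\le\nu_j-\sqrt\eta$. Let $\nu'$ be the restriction of $\nu$ to indices above $j$, plus mass $s$ on $q_j$. The learner's cumulative payoff from price $p$ is
$$n\big[c\,u(p,\nu)+u(p,\nu')+\eta\,u(p,\mu)\big]+O(1).$$
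Here and below, constants in bounds involving $\eta$ or $T$ may depend on the market.

Suppose $j<N$. The prices in $A_{j+1}\cup\dots\cup A_N$ maximize both of the first two terms, and they have $u(p,\nu')=1$. Every other price loses $\Omega(\sqrt\eta)$ in the second term. Indeed, a price outside $\bigcup_iA_i$ has $u(p,\nu')\le u(p,\nu)<1$. A price in $A_i$ with $i\le j$ misses mass at least $\sqrt\eta$ on $q_i$, so Lemma A.4(2) applies. The third term is $O(\eta)$, and it puts the best price of $A_{j+1}$ at least $\eta$ ahead of $A_{j+2},\dots,A_N$.

Suppose $j=N$. The prices in $A_N$ are exactly the best responses to $q_N$. They maximize both of the first two terms, and every other price loses $\Omega(\sqrt\eta)$.

In both cases, each price outside $A_{\min\{j+1,N\}}$ trails the leader by at least $\eta n-O(1)>\gamma T$. The excluded values of $s$ and the initial stage cover $O(\sqrt\eta\,T)$ rounds. In the other rounds, the learner posts outside $A_{\min\{j+1,N\}}$ at most $k\gamma T$ times in expectation. By Markov's inequality, w.h.p. he posts inside this set in all but $O(\sqrt\eta\,T)$ rounds.

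*Payoffs.* Ignore these exceptional rounds, which change every total by $O(\sqrt\eta\,T)$. A cycle lasts $n\nu_{\ge1}=n(1/h+O(\sigma))$ rounds. The learner earns $n$ in step $N$, and no fixed price earns him more than $n$ in a cycle. The manipulator earns at least
$$n\sum_{j<N}q_j\nu_j\ge n\big(\ln(1/h)-O(\sigma)\big).$$
A fixed price $q$ of hers sells only in steps with $q_j>q-2\sigma$. If $j$ is the least such index, it earns at most $n(q_j+2\sigma)\nu_{\ge j}=n(1+O(\sigma))$.

Since $\ln(1/h)>1$, for small $\sigma$ neither seller has positive regret on a cycle, and each earns at least $h-O(\sigma)$ per round. Cycles have length $O(\eta T)$, so both sellers have regret $O(\sqrt\eta\,T)=o(T)$ on every interval. Add the fallback at this threshold. Finally, take $h$ close to $1/e$, and then take $\sigma$ small.

**Part 2.** This is the equal-revenue argument of Feldman, Lucier, and Nisan (2016). Let $F=u(\hat\varphi)+2\zeta+R/T$, where $R=o(T)$ is the learner's regret bound. By (F2), w.h.p. the opponent's average price is at most $\Gamma(F,1)$. By (F1),
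$$v(\hat\varphi)\le\Gamma(F,1)+\zeta-u(\hat\varphi)=\Gamma(F,1)-F+3\zeta+R/T\le1/e+3\zeta+o(1).$$
∎
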